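\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,parskip}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Rk}{\mathcal{R}}
\newcommand{\Var}{\operatorname{Var}}
\allowdisplaybreaks

\title{Optimal Designs for Comprehensive Cohort Causal Effects under Arbitrary Confounding and an Expected-Utility Model of Consent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A comprehensive cohort study randomizes the patients who consent and lets the others choose their treatment. The comprehensive cohort causal effect (CCCE) is then identified only through untestable assumptions about those who refuse. This paper determines how accurately the CCCE can be estimated, with no restriction on confounding, when the investigator may redesign the consent process but must disclose it and let any patient decline. We assume bounded and fully observed outcomes, compliance with accepted randomization, and patients who maximize expected utility and attach a fixed private value to joining the trial. Each patient then has a \emph{tolerance}: the largest chance of her less preferred treatment that she would accept. For every distribution of preferences and every sample size, we find the minimax risk over all such designs, including sequential ones, up to universal constants. Uniformly consistent estimation is possible exactly when almost every tolerance is positive. The $\sqrt n$ rate is possible exactly when, in addition, an explicit series converges. One design attains the minimax order for all distributions at once, by asking each patient for her preferred treatment and two yes/no answers. Designs that make a single take-it-or-leave-it offer miss the $\sqrt n$ rate unless tolerances are bounded away from zero. When the $\sqrt n$ rate is possible, we also find the efficiency bound over all designs and attain it without smoothness conditions.
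\end{abstract}

\section{Introduction}

A randomized controlled trial speaks directly only about patients who agree to be randomized. Many refuse because they prefer one of the treatments, and their preferences may be related to their outcomes. The comprehensive cohort study (CCS) of \citet{OS85} follows these patients too, on the treatment they choose. Its natural target is the \emph{comprehensive cohort causal effect} (CCCE), the average effect over consenters and refusers together.

The CCS alone does not identify this target. \citet{Lu19} obtain identification by assuming that measured covariates explain either consent or treatment choice. \citet{Dah22} and \citet{Lan25} study departures from such assumptions. \citet{Xu26} give a semiparametric sensitivity analysis for the CCCE and apply it to the TOIB study of knee pain. Their conclusions are indexed by parameters that must be supplied by experts. In this paper we ask how much of this dependence is forced by the patient's right to refuse, and how much is due to the way consent is sought. A patient who refuses an even chance of the treatment she dislikes may well accept one chance in sixteen.

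Two lines of research bear on this question. The first builds preferences into randomization. Doubly randomized designs \citep{Ruc89,Knox19} need patients who accept randomization between choice and assignment. The selective trials of \citet{CPS12} elicit a valuation, using prices as in \citet{BDM64}, and randomize given the report. This identifies effects conditional on the valuation, and it is the identification idea that we use. Related mechanisms are studied by \citet{Nar21}, \citet{Kido23} and \citet{Kaji26}. The second line optimizes precision subject to incentives. \citet{RS12} and \citet{Chen18} buy data from agents with private costs, and minimize the worst-case variance of inverse-weighted estimators under a budget. \citet{LS22} optimize trials in a Bayesian model where patients join because the investigator has better information than they do.

Here there is no price to vary, the strength of preferences may be unbounded, and we optimize over all consent procedures and all estimators. To our knowledge the resulting limits have not been determined. Under bounded outcomes, compliance and an expected-utility model of consent, we prove the following. Let $p_j$ be the fraction of patients for whom $2^{-j}$ is the largest acceptable chance of the less preferred treatment among $1/2,1/4,\dots$, and let $p_\infty$ be the fraction who accept none. Then the minimax root mean squared error for the CCCE lies between $r_n/13$ and $3r_n$, where
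\begin{equation}\label{eq:rn}
r_n=p_\infty+\sum_{j\ge1}\min\Big\{p_j,\ \sqrt{2^jp_j/n}\Big\}.
\end{equation}
So only the patients who refuse \emph{every} lottery leave an error that does not vanish with $n$. The order $r_n$ is attained with two yes/no questions per patient, and in general not with one offer. When $r_n=O(n^{-1/2})$, we find and attain the exact efficiency bound. When tolerances have a positive limiting density at zero, we find the exact minimax constant, at the rate $\log n/\sqrt n$.

Section~\ref{sec:model} states the model. Section~\ref{sec:est} gives the minimax risk, a design that attains it, and the efficiency bound. Section~\ref{sec:alt} treats designs with less or more information about preferences. Section~\ref{sec:toib} gives a calculation at the scale of TOIB, and Section~\ref{sec:disc} discusses limitations. The proofs are in the Appendix.

\section{Notation, Estimands, and Assumptions}\label{sec:model}

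\subsection{Notation and estimands}

Let $X$ be a vector of pre-enrollment covariates, $T\in\{0,1\}$ the treatment, and $Y(t)$ the potential outcome under treatment $t$. Let $R=1$ if the patient is enrolled in the trial, where treatment is drawn by a lottery with any given probabilities, and $R=0$ if she chooses her treatment. The CCCE is
\[
\Delta=\E[Y(1)-Y(0)].
\]

Each patient has an unobserved \emph{preference index} $\theta\in[-\infty,\infty]$. It is her utility for treatment 1 minus her utility for treatment 0, in units of the value she attaches to joining the trial. That value may reflect altruism, closer follow-up or a fixed honorarium. The values $\pm\infty$ represent patients who would join no trial. Her preferred treatment and her \emph{tolerance} are
\[
D=\I(\theta\ge0),\qquad \tau=1/|\theta|.
\]
A lottery with chance $\varepsilon$ of treatment $1-D$ gains her $1-\varepsilon|\theta|$ over declining, so it is acceptable when $\varepsilon\le\tau$.

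\emph{Lottery $j$} is the one with $\varepsilon=2^{-j}$. A patient's \emph{level} is $J=\min\{j\ge1:2^{-j}\le\tau\}$, with $J=\infty$ if $\tau=0$. We write $p_j=P(J=j)$, so $p_1$ is the consent rate of a CCS with 1:1 randomization. Let $P$ be the law of $(X,\theta,Y(0),Y(1))$ and $F$ the law of $\theta$. Define $r_n=r_n(F)$ by \eqref{eq:rn}.

\subsection{Assumptions}

A \emph{protocol} is any procedure that determines $(R,T)$ for one patient. It may include questions, repeated offers and random draws. A \emph{design} specifies the protocol for each patient.

\begin{itemize}
\item[(A1)] \underline{Sampling}: The $n$ patients are i.i.d.\ from $P$, and $Y(0),Y(1)\in[0,1]$.
\item[(A2)] \underline{Consistency and compliance}: A patient who enters a lottery takes the treatment drawn. The outcome $Y=Y(T)$ is recorded for every patient.
\item[(A3)] \underline{Voluntary, disclosed protocols}: Patients enter one at a time. A patient's protocol may depend on her $X$ and on all data from earlier patients, and its draws use independent random numbers. She is told its rules, and may decline and take either treatment.
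\item[(A4)] \underline{Expected utility}: A patient with $\theta=\pm\infty$ declines and takes $D$. For every finite $\theta$, the patient follows a strategy that maximizes the expectation of $R+\theta T$. This strategy is a measurable function of $(X,\theta)$ and the protocol.
\end{itemize}

We call a design satisfying (A3) \emph{voluntary}. Our lower bounds hold however ties in (A4) are broken. In the designs we construct, we use the usual convention that an indifferent patient gives the answer intended for her $\theta$.

The dependence between $\theta$ and the potential outcomes is unrestricted. Any pattern of selection and confounding in a 1:1 CCS can be represented, for example by giving $|\theta|=1$ to consenters and $|\theta|=3$ to refusers. This includes every value of the sensitivity parameters of \citet{Xu26}.

The \emph{allocation} of a protocol is the probability $\pi(\theta)$ that a patient with index $\theta$ receives treatment 1. Her chance of the less preferred treatment is $q(\theta)=1-\pi(\theta)$ for $\theta\ge0$, and $q(\theta)=\pi(\theta)$ for $\theta<0$. Let $\K$ be the convex set of nondecreasing functions $\pi:[-\infty,\infty]\to[0,1]$ with $q(\pm\infty)=0$ and
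\begin{equation}\label{eq:budget}
\int_0^\infty q(\theta)\,d\theta\le1,\qquad \int_{-\infty}^0 q(\theta)\,d\theta\le1 .
\end{equation}
The envelope argument of \citet{Mye81} gives the following.

\begin{lemma}\label{lem:K}
Under (A3) and (A4), every protocol has its allocation in $\K$. Conversely, every $\pi\in\K$ is the allocation of a protocol in which the patient picks an item from a menu. If $\pi$ takes distinct constant values on finitely many intervals, each lying on one side of zero, her choice reveals her interval.
\end{lemma}

Condition \eqref{eq:budget} is stronger than the requirement $q(\theta)\le\tau$ that each patient accept her own lottery. An offer mild enough to attract patients with strong preferences also attracts those with weak ones. The investigator therefore has one unit of randomization to divide among all strengths of preference.

\section{Estimation and Inference}\label{sec:est}

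\subsection{Minimax risk}

For a given preference distribution $F$, define
\[
\Rk_n(F)=\inf\ \sup_{P:\ \theta\sim F}\ \big\{\E_P(\widehat\Delta-\Delta)^2\big\}^{1/2}.
\]
The infimum is over all voluntary designs and all estimators, and both may depend on $F$.

\begin{theorem}\label{thm:main}
Assume (A1)--(A4). For every $F$ and every $n\ge2$,
\[
r_n(F)/13\ \le\ \Rk_n(F)\ \le\ 3\,r_n(F).
\]
The upper bound is attained by the design and estimator of Section~\ref{sec:check}, which do not depend on $F$. In particular, $\Rk_n(F)\to0$ if and only if $p_\infty=0$, and $\Rk_n(F)=O(n^{-1/2})$ if and only if
\begin{equation}\label{eq:sum}
p_\infty=0\quad\text{and}\quad\sum_{j\ge1}\sqrt{2^jp_j}<\infty .
\end{equation}
\end{theorem}

See Appendix~\ref{app:main} for a proof.

\noindent{\bf Remark 1:} Condition \eqref{eq:sum} implies $\E|\theta|<\infty$, and it holds if $\E|\theta|^{1+\epsilon}<\infty$ for some $\epsilon>0$. The $\sqrt n$ rate can therefore hold even when every lottery with $\varepsilon>0$ is refused by a positive fraction of patients.

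\noindent{\bf Remark 2:} Level $j$ can be left unrandomized, at a bias of order $p_j$. It can instead receive a share $w_j$ of the unit in \eqref{eq:budget}, at a variance of order $2^jp_j/(nw_j)$. Optimizing the shares makes standard errors add across levels, and this explains the form of \eqref{eq:rn}.

\subsection{The checklist design}\label{sec:check}

Fix weights $w_j\ge0$ that sum to one. The \emph{checklist protocol} has three steps.
\begin{enumerate}
\item The patient states her preferred treatment $D$ and her level $J$.
\item An index $L$ is drawn with $P(L=j)=w_j$.
\item If $L\ge J$, she enters lottery $L$. Otherwise she receives her preferred treatment.
\end{enumerate}
Truthful answers give her the best available result for every value of $L$. Her chance of the less preferred treatment is $\sum_{j\ge J}w_j2^{-j}$, so the probability $\pi_i$ that patient $i$ receives treatment 1, given her answers, is known. The usual CCS corresponds to $w_1=1$.

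On the basis of their answers, designate some patients with $0<\pi_i<1$ as \emph{weighted}. Define
\[
Z_i=\begin{cases}
(Y_i-\frac12)\Big\{\dfrac{T_i}{\pi_i}-\dfrac{1-T_i}{1-\pi_i}\Big\}&\text{if weighted},\\[2mm]
(Y_i-\frac12)(2T_i-1)&\text{otherwise},
\end{cases}
\qquad
v_i=\begin{cases}
\dfrac1{4\pi_i(1-\pi_i)}&\text{if weighted},\\[2mm]
1/4&\text{otherwise}.
\end{cases}
\]
Condition on a patient's answers and potential outcomes. The second moment of $Z_i$ is then at most $v_i$. Its mean equals $Y_i(1)-Y_i(0)$ if she is weighted, and is within $1/2$ of that value otherwise. Hence the average $\bar Z$ over $N$ patients with a common protocol and weighting rule satisfies
\begin{equation}\label{eq:basic}
\E(\bar Z-\Delta)^2\le \tfrac14P(\text{not weighted})^2+\E[v_1]/N .
\end{equation}

The design of Theorem~\ref{thm:main} has two stages. Let $\ell=\lceil\log_2n\rceil$, $m=\lfloor n/2\rfloor$ and $\rho_j(u)=\min\{u,\sqrt{2^ju/n}\}$. The first $m$ patients receive the checklist with equal weights on $1,\dots,\ell$. Let $N_j$ be the number who report level $j$. For $j\le\ell$, set
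\[
\widehat p_j=\frac{N_j+1}{m},\qquad \widehat r=\sum_{j\le\ell}\rho_j(\widehat p_j),\qquad w_j=\frac{\rho_j(\widehat p_j)}{\widehat r}.
\]
The remaining $N=n-m$ patients receive the checklist with these weights. They are weighted if their level is in $\mathcal A=\{j\le\ell:n\widehat p_j\ge2^j\}$. The estimator $\widehat\Delta$ is the average of their $Z_i$.

Inference in this design does not depend on the behavioral model. Let $f$ be the fraction of second-stage patients who are not weighted. For $0<\alpha<1$, with the sum over the second stage, let
\[
H_\alpha=\frac f2+\sqrt{\frac2\alpha}\,\bigg\{\frac{(\sum_iv_i)^{1/2}}N+\frac1{\sqrt N}\bigg\}.
\]

\begin{theorem}\label{thm:ci}
Assume (A1) and (A2). Let the answers be generated in any way, truthful or not, provided that the second-stage random numbers are independent of the first stage and of all answers and potential outcomes. Then $P(|\widehat\Delta-\Delta|\le H_\alpha)\ge1-\alpha$ for every $n\ge2$. If the answers are truthful, then also $\E H_\alpha\le6\,r_n/\sqrt\alpha$.
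\end{theorem}

See Appendix~\ref{app:main} for a proof.

\noindent{\bf Remark 3:} Suppose some outcomes under the assigned treatment go unobserved, through dropout or non-compliance. The union of the intervals over all values in $[0,1]$ of those outcomes keeps the coverage guarantee, though not the bound on length.

\subsection{Efficiency bound and an efficient design}

Let $\mu_t$ and $\sigma_t^2$ be the mean and variance of $Y(t)$ given $(X,\theta)$, and let $\delta=\mu_1-\mu_0$. Let $\K_X$ be the set of measurable functions $\pi(x,\theta)$ with $\pi(x,\cdot)\in\K$ for every $x$. With $0/0=0$, define
\[
V(\pi)=\Var(\delta)+\E\Big[\frac{\sigma_1^2}{\pi}+\frac{\sigma_0^2}{1-\pi}\Big],\qquad V^*=\inf_{\pi\in\K_X}V(\pi).
\]
The quantity $V(\pi)$ is the bound of \citet{Hahn98} for a study in which $\theta$ is a measured covariate. We write $P_n\Rightarrow P$ if, for $t=0,1$, the density of the law of $(X,\theta,Y(t))$ under $P_n$ with respect to its law under $P$ tends uniformly to one.

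\begin{theorem}\label{thm:eff}
Assume (A1)--(A4).
\begin{enumerate}
\item[(a)] For every $P$ and every $v<V^*$, there are laws $P_s$ with $P_s\Rightarrow P$ as $s\to0$, and a constant $a$, such that every sequence of voluntary designs and estimators satisfies
\[
\liminf_{n\to\infty}\ \sup_{|s|\le a/\sqrt n}\ n\,\E_{P_s}\{\widehat\Delta-\Delta(P_s)\}^2\ge v .
\]
\item[(b)] There are a two-stage voluntary design and an estimator, neither depending on $P$, such that the following holds at every $P$ satisfying \eqref{eq:sum}. The bound $V^*$ is finite,
\[
\sqrt n(\widehat\Delta-\Delta)\ \to\ \mathcal N(0,V^*)\quad\text{in distribution},
\]
and $\limsup_n n\,\E_{P_n}\{\widehat\Delta-\Delta(P_n)\}^2\le V^*$ whenever $P_n\Rightarrow P$.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:eff} for the construction and proof.

\noindent{\bf Remark 4:} Part (b) needs no model, smoothness or convergence rate for $\mu_t$, $\sigma_t^2$ or the law of $(X,\theta)$. Pilot-based allocation and efficiency bounds over sequential designs were developed for observed covariates by \citet{HHK11} and \citet{Arm22}. Here the main covariate must be elicited, and \eqref{eq:budget} forces the propensity score toward zero and one in its tails.

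\section{Alternative Designs}\label{sec:alt}

A simpler way to reach refusers is to change the allocation ratio of the CCS. In a \emph{single-offer design}, the investigator is told $D$ and picks $\varepsilon\in(0,1]$, using $D$, $X$, earlier data and random numbers. The patient enters this lottery if $\varepsilon\le\tau$, and otherwise takes $D$. Nothing else is asked. This class contains every CCS with fixed, random or response-adaptive allocation. Let $\Rk_n^{\rm one}(F)$ be its minimax risk, and put
\[
s_n(F)=\inf_{0<\varepsilon\le1/2}\big\{P(\tau<\varepsilon)+(n\varepsilon)^{-1/2}\big\}.
\]

\begin{theorem}\label{thm:one}
Assume (A1)--(A4) and $n\ge2$.
\begin{enumerate}
\item[(a)] If $P(\tau<\varepsilon)>0$ for every $\varepsilon>0$, then $\sqrt n\,\Rk_n^{\rm one}(F)\to\infty$. If $P(D=d,J=1)\ge b>0$ for $d=0,1$, then
\[
\sqrt b\,s_n(F)/40\ \le\ \Rk_n^{\rm one}(F)\ \le\ s_n(F).
\]
\item[(b)] There is a voluntary design, not depending on $F$, that asks each patient for her preferred treatment and at most two yes/no answers, and whose estimator has root mean squared error at most $C\,r_n(F)$ under every $P$. The constant $C$ is universal.
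\end{enumerate}
\end{theorem}

See Appendix~\ref{app:alt} for a proof. With one offer, the few patients who accept only mild lotteries are mixed with the many who accept them anyway. The resulting trade-off resembles identification at infinity \citep{AS98}. The second question separates the two groups.

At the other extreme, an \emph{oracle design} observes $\theta$ and may use any allocation with $q(\theta)\le\tau$. This class involves no model of strategic behavior, and its minimax risk $\Rk_n^{\rm or}(F)$ is at most $\Rk_n(F)$.

\begin{theorem}\label{thm:oracle}
Assume (A1)--(A4).
\begin{enumerate}
\item[(a)] For every $F$ and $n\ge2$, we have $\Rk_n^{\rm or}(F)\ge r_n(F)/\sqrt{15\lceil\log_2n\rceil+100}$.
\item[(b)] Suppose that $p_\infty=0$. Suppose also that, for $d=0,1$, the measure $P(D=d,\tau\in\cdot)$ has a density near zero with a finite limit $c_d$ at zero, and that $c=c_0+c_1>0$. Then
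\[
\Rk_n(F)\sim\frac{\sqrt c\,\log n}{4\sqrt n},\qquad \Rk_n^{\rm or}(F)\sim\sqrt{\frac{c\log n}{8n}} .
\]
The first limit is attained by a one-stage checklist in which the patient states her tolerance and $\log\varepsilon$ is drawn uniformly from $[\log n^{-1/2},\log\frac12]$.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:alt} for a proof. Having to elicit preferences thus costs at most a factor of order $\sqrt{\log n}$, and that order occurs.

Table~\ref{tab:rates} gives the rates when $P(\tau<u)\asymp u^\kappa$ as $u\downarrow0$. In this case $p_j\lesssim2^{-\kappa j}$, with the reverse bound for at least one $j$ in every block of a fixed length. The last row follows by splitting \eqref{eq:rn} at $2^j=n^{1/(1+\kappa)}$. Its exponent for $\kappa<1$ is the one familiar from inverse weighting under weak overlap \citep{KT10,MW20}, with the tolerance in place of the propensity score.

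\begin{table}[h]
\centering
\caption{Order of the minimax risk when $P(\tau<u)\asymp u^\kappa$ and some patients of each preference accept 1:1 randomization.}\label{tab:rates}
\begin{tabular}{lccc}
\toprule
Designs & $0<\kappa<1$ & $\kappa=1$ & $\kappa>1$\\
\midrule
CCS with 1:1 randomization & $1$ & $1$ & $1$\\
All single-offer designs & $n^{-\kappa/(2\kappa+1)}$ & $n^{-1/3}$ & $n^{-\kappa/(2\kappa+1)}$\\
Two questions, or all voluntary designs & $n^{-\kappa/(\kappa+1)}$ & $n^{-1/2}\log n$ & $n^{-1/2}$\\
\bottomrule
\end{tabular}
\end{table}

\section{The TOIB Study}\label{sec:toib}

In the TOIB data analyzed by \citet{Xu26}, 290 of 563 patients refused randomization. The outcome is a pain score from 0 to 100, and the equivalence margin is $\pm10$ points. With no assumption on confounding, the bounds of \citet{Man90} for the CCCE are about $51.5$ points wide. At this refusal rate, no sample size could establish equivalence.

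TOIB did not record tolerances, so the following calculation is hypothetical. Suppose that $\tau$ is uniform on $(0,1)$, which gives a similar consent rate of one half, and that all outcomes are recorded. Every estimator based on a 1:1 CCS then has a worst-case root mean squared error of at least 25 points.

Now give all 563 patients a checklist with equal weights on the chances $1/2$, $1/4$, $1/8$ and $1/16$, and weight everyone who accepts one of them. The four levels have probabilities $p_j=2^{-j}$. They receive the less preferred treatment with probabilities $q_j=15/64$, $7/64$, $3/64$ and $1/64$. One patient in sixteen refuses all four lotteries, and $\sum_{j\le4}p_j/\{q_j(1-q_j)\}=12.2$. By \eqref{eq:basic}, the root mean squared error is at most $8.1$ points, whatever the confounding. The bias is at most $3.2$ points and the standard error at most $7.4$. The fraction of patients who receive their less preferred treatment also falls, from 25\% to 15\%.

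\section{Discussion}\label{sec:disc}

Under (A1)--(A4), untestable assumptions about confounding are needed only for patients who refuse every lottery. A checklist study observes how many patients refuse all the lotteries it lists. A sensitivity analysis such as that of \citet{Xu26} can then be confined to this group.

Three limitations matter in practice. First, the gain depends on how many refusers would accept a milder lottery, which is an empirical question. If none would, Theorem~\ref{thm:main} shows that no voluntary design improves on the order of the CCS risk. Second, compliance is a stronger assumption for patients with strong preferences than for ordinary consenters. Remark 3 protects coverage against non-compliance and missing outcomes, but we prove no optimality result in their presence. We also assume, as do \citet{Xu26}, that the consent process affects outcomes only through treatment. Third, (A4) takes the value of joining the trial to be the same for every lottery. The lower bounds for voluntary designs and the efficient menus use this assumption. The risk bounds for the checklist need only truthful answers, and Theorem~\ref{thm:oracle}(a) needs only that no patient be exposed to a chance above her tolerance.

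\begin{thebibliography}{99}\small
\bibitem[Andrews and Schafgans(1998)]{AS98} Andrews, D.~W.~K. and Schafgans, M.~M.~A. (1998). Semiparametric estimation of the intercept of a sample selection model. \emph{Review of Economic Studies} 65, 497--517.
\bibitem[Armstrong(2022)]{Arm22} Armstrong, T.~B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.
\bibitem[Becker et~al.(1964)]{BDM64} Becker, G.~M., DeGroot, M.~H. and Marschak, J. (1964). Measuring utility by a single-response sequential method. \emph{Behavioral Science} 9, 226--232.
\bibitem[Chassang et~al.(2012)]{CPS12} Chassang, S., Padr\'o i Miquel, G. and Snowberg, E. (2012). Selective trials: a principal-agent approach to randomized controlled experiments. \emph{American Economic Review} 102, 1279--1309.
\bibitem[Chen et~al.(2018)]{Chen18} Chen, Y., Immorlica, N., Lucier, B., Syrgkanis, V. and Ziani, J. (2018). Optimal data acquisition for statistical estimation. \emph{ACM Conference on Economics and Computation}.
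\bibitem[Dahabreh et~al.(2022)]{Dah22} Dahabreh, I.~J. et al. (2022). Global sensitivity analysis for studies extending inferences from a randomized trial to a target population. arXiv:2207.09982.
\bibitem[Gill and Levit(1995)]{GL95} Gill, R.~D. and Levit, B.~Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.
\bibitem[Hahn(1998)]{Hahn98} Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. \emph{Econometrica} 66, 315--331.
\bibitem[Hahn et~al.(2011)]{HHK11} Hahn, J., Hirano, K. and Karlan, D. (2011). Adaptive experimental design using the propensity score. \emph{Journal of Business \& Economic Statistics} 29, 96--108.
\bibitem[Kaji(2026)]{Kaji26} Kaji, T. (2026). A LATE-targeting experimental design for multi-arm RCTs. arXiv:2610.25667.
\bibitem[Khan and Tamer(2010)]{KT10} Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. \emph{Econometrica} 78, 2021--2042.
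\bibitem[Kido(2023)]{Kido23} Kido, D. (2023). Incorporating preferences into treatment assignment problems. arXiv:2311.08963.
\bibitem[Knox et~al.(2019)]{Knox19} Knox, D., Yamamoto, T., Baum, M.~A. and Berinsky, A.~J. (2019). Design, identification, and sensitivity analysis for patient preference trials. \emph{Journal of the American Statistical Association} 114, 1532--1546.
\bibitem[Lanners et~al.(2025)]{Lan25} Lanners, Q., Rudin, C., Volfovsky, A. and Parikh, H. (2025). Data fusion for partial identification of causal effects. Preprint.
\bibitem[Li and Slivkins(2022)]{LS22} Li, Y. and Slivkins, A. (2022). Exploration and incentivizing participation in randomized trials. arXiv:2202.06191.
\bibitem[Lu et~al.(2019)]{Lu19} Lu, Y., Scharfstein, D.~O., Brooks, M.~M., Quach, K. and Kennedy, E.~H. (2019). Causal inference for comprehensive cohort studies. Preprint.
\bibitem[Ma and Wang(2020)]{MW20} Ma, X. and Wang, J. (2020). Robust inference using inverse probability weighting. \emph{Journal of the American Statistical Association} 115, 1851--1860.
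\bibitem[Manski(1990)]{Man90} Manski, C.~F. (1990). Nonparametric bounds on treatment effects. \emph{American Economic Review} 80, 319--323.
\bibitem[Myerson(1981)]{Mye81} Myerson, R.~B. (1981). Optimal auction design. \emph{Mathematics of Operations Research} 6, 58--73.
\bibitem[Narita(2021)]{Nar21} Narita, Y. (2021). Incorporating ethics and welfare into randomized experiments. \emph{Proceedings of the National Academy of Sciences} 118.
\bibitem[Olschewski and Scheurlen(1985)]{OS85} Olschewski, M. and Scheurlen, H. (1985). Comprehensive cohort study: an alternative to randomized consent design in a breast preservation trial. \emph{Methods of Information in Medicine} 24, 131--134.
\bibitem[Roth and Schoenebeck(2012)]{RS12} Roth, A. and Schoenebeck, G. (2012). Conducting truthful surveys, cheaply. \emph{ACM Conference on Electronic Commerce}.
\bibitem[R\"ucker(1989)]{Ruc89} R\"ucker, G. (1989). A two-stage trial design for testing treatment, self-selection and treatment preference effects. \emph{Statistics in Medicine} 8, 477--485.
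\bibitem[Sion(1958)]{Sion58} Sion, M. (1958). On general minimax theorems. \emph{Pacific Journal of Mathematics} 8, 171--176.
\bibitem[Xu et~al.(2026)]{Xu26} Xu, S., Nabi, R., Underwood, M. and Scharfstein, D. (2026). Inferring comprehensive cohort causal effects in the presence of unmeasured confounding and missing outcomes. arXiv:2606.28741.
\end{thebibliography}

\appendix
\section*{Appendix}

Appendix~\ref{app:tools} proves Lemma~\ref{lem:K} and an information bound used throughout. Appendix~\ref{app:main} proves Theorems~\ref{thm:main} and~\ref{thm:ci}, Appendix~\ref{app:eff} proves Theorem~\ref{thm:eff}, and Appendix~\ref{app:alt} proves Theorems~\ref{thm:one} and~\ref{thm:oracle}. We write $\|W\|_2=(\E W^2)^{1/2}$.

\section{Voluntary Protocols and Their Information}\label{app:tools}

\subsection{Proof of Lemma~\ref{lem:K}}

Let $u(\theta)$ be the maximum of $P(R=1)+\theta P(T=1)$ over the patient's strategies. It is convex, and $\pi(\theta)$ is a subgradient at $\theta$. Hence $\pi$ is nondecreasing and $u(\theta)=u(0)+\int_0^\theta\pi$. Also $u(0)\le1$, and the option to decline gives $u(\theta)\ge\max(\theta,0)$. For $\theta>0$ it follows that
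\[
\int_0^\theta q=u(0)+\theta-u(\theta)\le1,\qquad \int_{-\theta}^0q=u(0)-u(-\theta)\le1 .
\]
So $\pi\in\K$.

Conversely, take $\pi\in\K$ and define $u(\theta)=1+\int_0^\theta\pi$ and $e(\theta)=u(\theta)-\theta\pi(\theta)$. Then $u$ is convex, and $u(\theta)\ge\max(\theta,0)$ by \eqref{eq:budget}. For $\theta\ge0$ we have $e(\theta)=1-\int_0^\theta q+\theta q(\theta)$, so
\[
e(\theta)\le1,\qquad e(\theta)\ge\theta q(\theta),\qquad e(\theta)\ge1-\theta\{q(0)-q(\theta)\}.
\]
Using the second bound when $\theta q(0)\ge1$, and the third otherwise, gives $q(\theta)\le q(0)e(\theta)$. For $\theta<0$ the same holds with $q(0-)$ in place of $q(0)$.

The menu has one item for each finite $\theta$. A patient who picks item $\theta$ is enrolled with probability $e(\theta)$, in a lottery with chance $q(\theta)/e(\theta)$ of treatment $1-\I(\theta\ge0)$. If she is not enrolled she chooses her treatment, and it is optimal to choose the one she prefers.

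Suppose a patient with index $\theta$ picks item $\theta'$. If $\theta'$ is on her side of zero, her utility is $u(\theta')+(\theta-\theta')\pi(\theta')\le u(\theta)$, with equality at $\theta'=\theta$. If $\theta<0\le\theta'$, the lottery gives treatment 1 with probability at least $1-q(0)=\pi(0)$. Her utility is then at most $\max\{0,1+\theta\pi(0)\}\le u(\theta)$. The case $\theta'<0\le\theta$ is symmetric, and declining gives $\max(\theta,0)\le u(\theta)$. So her own item is optimal and the allocation is $\pi$. Finally, $e$ is constant on any interval where $\pi$ is constant. A step function as in the lemma therefore gives one distinct item per interval. \hfill$\square$

\subsection{An information bound}

We use the van Trees inequality \citep{GL95} with the prior density $a^{-1}\cos^2\{\pi s/(2a)\}$ on $[-a,a]$, whose information is less than $10/a^2$. It states the following. Suppose a smooth one-parameter family has Fisher information at most $I$ on $[-a,a]$, and the target has derivative at least $B\ge0$ there. Then every estimator has
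\begin{equation}\label{eq:vt}
\sup_{|s|\le a}\E_s\{\widehat\Delta-\Delta(s)\}^2\ge\frac{B^2}{I+10/a^2}.
\end{equation}
In each application below, the likelihood ratio to $s=0$ is a product over patients of bounded positive factors that are polynomial in $s$. The protocols and strategies do not depend on $s$, so they cancel. The patients' scores are martingale differences. Hence the total information is the sum of their expected conditional informations given the past.

For a bounded function $h(\theta)\ge0$, consider the family in which $X$ is constant, $\theta\sim F$, and
\begin{equation}\label{eq:family}
Y(D)=\tfrac12,\qquad Y(1-D)\mid\theta\ \sim\ \text{Bernoulli}\big\{\tfrac12+(1-2D)\,s\,h(\theta)\big\}.
\end{equation}
Here $\Delta(s)=s\,\E h$. Even if $\theta$ is revealed to the estimator, a patient is informative only when $T=1-D$. She then contributes information $h^2/(\frac14-s^2h^2)$. Suppose that $a\sup h<1/2$, and that $\E[qh^2]\le\Gamma$ for every allocation the design can use. Then \eqref{eq:vt} bounds the maximum mean squared error from below by
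\begin{equation}\label{eq:lower}
\frac{(\E h)^2}{n\Gamma/\{\frac14-(a\sup h)^2\}+10/a^2}.
\end{equation}
When $h\le1$ we take $a=1/3$, and this is at least
\begin{equation}\label{eq:lower1}
(\E h)^2/(7.2\,n\Gamma+90).
\end{equation}

\section{Proofs for the Minimax Risk}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}

\textbf{Lower bound.} Let $h=\rho_j(p_j)/p_j$ on level $j$, with $h=0$ if $p_j=0$, and let $h=1$ on level $\infty$. Then $h\le1$, $\E h=r_n$ and $\E[h^2;J=j]\le2^j/n$.

Take any $\pi\in\K$. On each side of zero, $q$ is nonincreasing in $|\theta|$. For $j\ge2$, its values on level $j$ are thus at most $q(2^{j-1})+q(-2^{j-1})$. Moreover,
\[
\sum_{j\ge2}2^jq(2^{j-1})\le4\sum_{j\ge2}\int_{2^{j-2}}^{2^{j-1}}q\le4,
\]
and likewise on the negative side. Since $q\le1$ on level 1 and $q=0$ on level $\infty$, we get $\E[qh^2]\le(2+4+4)/n$. This bound holds for all protocols at once. By \eqref{eq:lower1}, $\Rk_n^2\ge r_n^2/162\ge(r_n/13)^2$.

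\textbf{Upper bound.} Each $\rho_j$ is increasing, concave and 1-Lipschitz, and vanishes at zero. Since $\rho_j\ge\rho_1$ and $\rho_1$ is subadditive,
\begin{equation}\label{eq:floor}
r_n\ge\rho_1(1)=\sqrt{2/n}.
\end{equation}
The count $N_j$ is binomial, so $\E(N_j+1)^{-1}\le\{(m+1)p_j\}^{-1}$ and $\E(N_j+1)^2\le(mp_j+\frac32)^2$. Therefore
\begin{equation}\label{eq:binom}
\E[1/\widehat p_j]\le1/p_j,\qquad \|\widehat p_j\|_2\le p_j+3/(2m).
\end{equation}
Define
\[
U=P(J>\ell)+\sum_{j\le\ell}p_j\frac{\rho_j(\widehat p_j)}{\widehat p_j}
=P(J>\ell)+\sum_{j\le\ell}p_j\min\Big\{1,\sqrt{\frac{2^j}{n\widehat p_j}}\Big\}.
\]
By \eqref{eq:binom}, the $j$th summand has $L_2$ norm at most $\rho_j(p_j)$. For $j>\ell$ we have $\rho_j(p_j)=p_j$. Hence $\|U\|_2\le r_n$.

Similarly, $\|\rho_j(\widehat p_j)\|_2\le\rho_j(\|\widehat p_j\|_2)\le\rho_j(p_j)+3/(2m)$. Using $m\ge n/3$, $\ell\le2\sqrt n$ and \eqref{eq:floor},
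\begin{equation}\label{eq:rhat}
\|\widehat r\|_2\le r_n+3\ell/(2m)\le r_n+9/\sqrt n\le7.4\,r_n .
\end{equation}

Now condition on the first stage. For $j\le\ell$ outside $\mathcal A$ we have $\rho_j(\widehat p_j)=\widehat p_j$, so $P(\text{not weighted})\le U$. A patient at level $j\in\mathcal A$ has $w_j2^{-j}\le q\le1/2$, so $v_i\le2^j/(2w_j)$. For such $j$ we also have $\rho_j(\widehat p_j)^2=2^j\widehat p_j/n$, which gives $2^j/(nw_j)=\widehat r\,\rho_j(\widehat p_j)/\widehat p_j$. Since $N\ge n/2$,
\[
\frac{\E[v_i\mid\text{first stage}]}N\le\frac1{2n}+\sum_{j\in\mathcal A}\frac{2^jp_j}{nw_j}\le\frac1{2n}+\widehat r\,U .
\]
By the Cauchy--Schwarz inequality, \eqref{eq:floor} and \eqref{eq:rhat},
\begin{equation}\label{eq:var}
\E[v_i]/N\le r_n^2/4+7.4\,r_n^2\le8r_n^2 .
\end{equation}
Applying \eqref{eq:basic} conditionally gives $\E(\widehat\Delta-\Delta)^2\le r_n^2/4+8r_n^2\le9r_n^2$.

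\textbf{Consequences.} By dominated convergence, $r_n\to p_\infty$. If $p_\infty=0$, monotone convergence gives $\sqrt n\,r_n\uparrow\sum_j\sqrt{2^jp_j}$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:ci}}

Let $\bar\Delta$ be the second-stage average of $Y_i(1)-Y_i(0)$. By Chebyshev's inequality, $|\bar\Delta-\Delta|\le\sqrt{2/(\alpha N)}$ with probability at least $1-\alpha/2$.

Condition on the first stage and on all answers and potential outcomes. The second-stage $Z_i$ are then independent. Their average has mean within $f/2$ of $\bar\Delta$, and variance at most $\sum_iv_i/N^2$. A second use of Chebyshev's inequality and a union bound give the coverage.

With truthful answers, $\E f\le\E U\le r_n$ and $N^{-1/2}\le r_n$. By \eqref{eq:var} and Jensen's inequality,
\[
\E H_\alpha\le r_n/2+\sqrt{2/\alpha}\,(\sqrt8+1)\,r_n\le6r_n/\sqrt\alpha .
\]
\hfill$\square$

\section{Proofs for the Efficiency Bound}\label{app:eff}

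Write $\pi_1=\pi$ and $\pi_0=1-\pi$.

\subsection{Proof of Theorem~\ref{thm:eff}(a)}

Viewed in $L_2(P)$, the set $\K_X$ is bounded and convex. It is also closed. Indeed, a convergent sequence has an almost surely convergent subsequence. Take the pointwise upper limit of that subsequence for $\theta\ge0$, and its lower limit for $\theta<0$. The result is nondecreasing in $\theta$ and satisfies \eqref{eq:budget} by Fatou's lemma. Hence $\K_X$ is weakly compact.

For bounded functions $h=(h_0,h_1)$ of $(X,\theta)$, put
\[
B(h)=\Var(\delta)+\sum_t\E[h_t\sigma_t^2],\qquad I(h,\pi)=\Var(\delta)+\sum_t\E[h_t^2\sigma_t^2\pi_t].
\]
Then $\sup_h\{2B(h)-I(h,\pi)\}=V(\pi)$, by pointwise maximization and monotone convergence along $h_t=\min(1/\pi_t,k)$.

The function $2B-I$ is concave and continuous in $h$. It is affine and weakly continuous in $\pi$, which ranges over a compact convex set. Under these conditions the minimax theorem \citep{Sion58} allows the infimum and supremum to be exchanged. So there is a bounded $h$ with $2B-\bar I>v$, where $B=B(h)$ and $\bar I=\sup_{\pi\in\K_X}I(h,\pi)$. We may assume that $v\ge0$, and then $B>0$.

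Define $P_s$ through densities with respect to $P$. The pair $(X,\theta)$ has density $1+s(\delta-\Delta)$. Given this pair, $Y(t)$ has density $1+s(2t-1)h_t(y-\mu_t)$. The coupling of $Y(0)$ and $Y(1)$ does not affect the data. Then $P_s\Rightarrow P$, and the derivative of $\Delta(P_s)$ is $B+O(s)$.

Reveal $\theta$ to the estimator. Given the past, a patient's allocation lies in $\K_X$ by Lemma~\ref{lem:K}. Her information is therefore $I(h,\pi)+O(s)\le\bar I+O(s)$, uniformly over protocols. By \eqref{eq:vt} on $[-a/\sqrt n,a/\sqrt n]$, the lower limit in the theorem is at least
\[
\frac{B^2}{\bar I+10/a^2}\ge2B-\bar I-10/a^2 .
\]
This exceeds $v$ for large $a$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:eff}(b)}

\textbf{Step 1. Construction.} For large $n$, let
\[
j_0=\lceil\log_2\log n\rceil,\qquad M=2^{j_0},\qquad j_1=\lceil\log_2\sqrt n\rceil,\qquad m=\lceil n^{3/4}\rceil .
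\]
Split $[-M,M]$ into \emph{short intervals} of length $1/M$. Each contains its endpoint farther from zero, and zero belongs to the positive side. Split the rest of $[-2^{j_1},2^{j_1}]$ into \emph{outer intervals} by sign and level. Split the covariate space into the half-open dyadic cubes of side $1/M$ in $[-M,M)^{\dim X}$ and one remaining cell. An \emph{inner cell} is the product of a covariate cell and a short interval. The number of inner cells is polynomial in $M$, and they refine as $n$ grows.

Define $\pi^\flat\in\K$ as follows. On an interval whose farther endpoint has absolute value $z$, set $q^\flat=M/(M+z)^2$. For $|\theta|>2^{j_1}$, set $q^\flat=0$. This allocation has distinct values on distinct intervals, and $\pi^\flat_t\ge1/(4M)$ on $[-M,M]$.

Give the first $m$ patients the menu for $\pi^\flat$. For each inner cell $c$ and each $t$, let
\[
\widehat Q_{tc}(y)=\frac1m\sum_{i\le m}\frac{\I\{(X_i,\theta_i)\in c,\ T_i=t\}}{\pi_t^\flat(\theta_i)}\,(Y_i-y)^2 .
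\]
Let $\widehat\mu_{tc}$ minimize this over $y\in[0,1]$, and let $\widehat a_{tc}$ be the minimum.

Call $\pi'\in\K_X$ \emph{admissible} if it is constant on inner cells and has $q'=0$ for $|\theta|>M$. Let $\K_n$ be the set of allocations $(1-1/M)\pi'+\pi^\flat/M$ with $\pi'$ admissible. This is a compact finite-dimensional set. Its members satisfy $\pi_{tc}\ge1/(4M^2)$, where $\pi_{tc}$ is the value of $\pi_t$ on the inner cell $c$. Let $\widehat\pi$ be a measurable minimizer of $\sum_{t,c}\widehat a_{tc}/\pi_{tc}$ over $\K_n$.

For $j_0<j\le j_1$, let $\widehat p_j=(N_j+1)/m$ as before, and put $w_j=\sqrt{2^j\widehat p_j}$. Let $\pi^{(j)}\in\K$ have $q=2^{-j}\I(|\theta|\le2^j)$. Give the remaining patients the menus for
\[
\pi^*=\frac{\widehat\pi+\sum_jw_j\pi^{(j)}}{1+\eta}\in\K_X,\qquad \eta=\sum_jw_j .
\]
By Lemma~\ref{lem:K}, each patient's choice reveals her interval, in both stages.

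Let $\widehat\Delta$ be the second-stage average of $\phi=\phi^{\rm in}+\phi^{\rm out}$. On an inner cell $c$,
\[
\phi^{\rm in}=\widehat\mu_{1c}-\widehat\mu_{0c}+(2T-1)(Y-\widehat\mu_{Tc})/\pi^*_T .
\]
On the outer intervals, $\phi^{\rm out}=(2T-1)(Y-\frac12)/\pi_T^*$. Each term is zero elsewhere.

\textbf{Step 2. Approximation.} Let
\[
a_{tc}=P(c)\Var\{Y(t)\mid c\},\qquad A_n=\min_{\pi\in\K_n}\sum_{t,c}a_{tc}/\pi_{tc}.
\]
We show that
\begin{equation}\label{eq:approx}
\limsup_nA_n\le V^*-\Var(\delta).
\end{equation}
Let $\pi^\circ$ be the checklist allocation with weights proportional to $\sqrt{2^jp_j}$, $j\ge1$. Then $\E[1/\pi_t^\circ]\le(\sum_j\sqrt{2^jp_j})^2<\infty$. In particular $V^*<\infty$.

Fix $\pi\in\K_X$ and a power of two $M'$. For each $x$, average $\pi(x,\cdot)$ over each short interval of the $M'$ grid, under the law of $\theta$ given $X=x$. On an interval of conditional probability zero, use the value at the midpoint. Set $q=0$ for $|\theta|>M'$. The result is monotone, and its integrals in \eqref{eq:budget} are at most $1+1/M'$. Multiplying its $q$ by $M'/(M'+1)$ gives a member of $\K_X$. By martingale convergence, this member tends to $\pi$ in probability as $M'\to\infty$.

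For fixed $M'$, this member is described by a function of $X$ with values in a finite-dimensional compact convex set. Averaging that function over covariate cells keeps it in the set, and the averages converge as the cells shrink. We thus obtain a sequence $\pi^k\to\pi$ in probability, each term of which is admissible for all large $n$.

For $0<\epsilon<1$, the mixture $(1-\epsilon)\pi^k+\epsilon\pi^\circ$ is admissible for large $n$ once its $q$ is set to zero for $|\theta|>M$. Hence
\[
A_n\le\frac1{1-1/M}\sum_t\E\bigg[\frac{\I(|\theta|\le M)\,\Var\{Y(t)\mid\text{cell}\}}{(1-\epsilon)\pi_t^k+\epsilon\pi_t^\circ}\bigg].
\]
The cell variances tend to $\sigma_t^2$ almost surely, and the integrand is at most $1/(\epsilon\pi_t^\circ)$. Let $n\to\infty$, then $k\to\infty$, then $\epsilon\to0$. This gives $\limsup A_n\le V(\pi)-\Var(\delta)$, which proves \eqref{eq:approx}.

\textbf{Step 3. Errors from the first stage.} Let $Q_{tc}(y)=\E\widehat Q_{tc}(y)=\E[\{Y(t)-y\}^2;c]$, whose minimum is $a_{tc}$. Put
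\[
\xi=\sum_{t,c}\ \sup_{y\in[0,1]}|\widehat Q_{tc}(y)-Q_{tc}(y)| .
\]
The three coefficients of each quadratic $\widehat Q_{tc}$ have variance $O(M/m)$. So $M^2\|\xi\|_2\to0$. By the choice of $\widehat\mu_{tc}$ and $\widehat\pi$,
\begin{equation}\label{eq:plug}
\sum_{t,c}\frac{Q_{tc}(\widehat\mu_{tc})}{\widehat\pi_{tc}}\le\sum_{t,c}\frac{\widehat a_{tc}}{\widehat\pi_{tc}}+4M^2\xi\le A_n+8M^2\xi .
\end{equation}
Let $\zeta=\sum_{j_0<j\le j_1}2^jp_j/w_j$. By \eqref{eq:binom}, $\E\widehat p_j=p_j+1/m$ and \eqref{eq:sum},
\[
\|\zeta\|_2\le\sum_{j>j_0}\sqrt{2^jp_j}\to0,\qquad
\|\eta\|_2\le\sum_{j>j_0}\sqrt{2^jp_j}+\sum_{j\le j_1}\sqrt{2^j/m}\to0 .
\]

\textbf{Step 4. Risk.} Let $\E'$ denote expectation given the first stage, and let $G=\{|\theta|\le2^{j_1}\}$. Then $\E'\phi=\E[\delta;G]$. This is $\Delta+o(n^{-1/2})$, since $\E|\theta|<\infty$ implies $P(|\theta|>\sqrt n)=o(n^{-1/2})$.

On an inner cell $c$, the mean of $\phi$ is $\E[\delta\mid c]$. Its variance there is at most $\sum_tQ_{tc}(\widehat\mu_{tc})/\{P(c)\pi^*_{tc}\}$. Since $\pi_t^*\ge\widehat\pi_t/(1+\eta)$, Jensen's inequality and \eqref{eq:plug} give
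\[
\E'(\phi^{\rm in})^2\le\E\delta^2+(1+\eta)(A_n+8M^2\xi).
\]
On outer level $j$ we have $w_j2^{-j}/(1+\eta)\le q^*\le1/2$, so $\E'(\phi^{\rm out})^2\le(1+\eta)\zeta/2$.

The two terms of $\phi$ have disjoint supports. By Steps 2 and 3 and the Cauchy--Schwarz inequality, the conditional variance $V_n$ of $\phi$ satisfies $\E(V_n-V^*)_+\to0$. Since $m=o(n)$, we get $\limsup n\,\E(\widehat\Delta-\Delta)^2\le V^*$.

Under $P_n\Rightarrow P$, every $a_{tc}$ and $p_j$ is at most $1+o(1)$ times its value under $P$, uniformly. Also $\E\delta^2$ and $\Delta$ converge to their values under $P$. The same bounds therefore hold along $P_n$.

\textbf{Step 5. Normality.} Conditioning on $(X,\theta)$ and then on $T$ gives
\[
V_n\ge\Var(\delta\,\I_G)+\sum_t\E'[\sigma_t^2/\pi_t^*;G].
\]
Since $(1-\epsilon)\pi^*+\epsilon\pi^\circ\in\K_X$, we also have
\[
V^*\le\Var(\delta)+\frac1{1-\epsilon}\sum_t\E'[\sigma_t^2/\pi_t^*;G]+\frac1\epsilon\sum_t\E[1/\pi_t^\circ;G^c].
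\]
The last term tends to zero for each $\epsilon$. Together with Step 4, this gives $V_n\to V^*$ in probability.

The centered average of $\phi^{\rm out}$ is $o_P(n^{-1/2})$. Moreover, $|\phi^{\rm in}|\le1+4M^2(1+\eta)=o_P(\sqrt n)$. The Lindeberg central limit theorem, applied conditionally on the first stage, completes the proof. \hfill$\square$

\section{Proofs for the Alternative Designs}\label{app:alt}

\subsection{Proof of Theorem~\ref{thm:one}}

\textbf{Part (a).} For the upper bound, offer the same $\varepsilon\le1/2$ to everyone, and weight those who accept. Then $v_i\le1/(2\varepsilon)$, and \eqref{eq:basic} gives the claim.

For the lower bounds, write $S(z)=P(|\theta|>z)$ and $F_d(z)=P(D=d,|\theta|\le z)$. Let $b_z$ be the minimum of $F_d(z)$ over those $d$ with $P(D=d,|\theta|<\infty)>0$, and let $b_z=1$ if there are none. We claim that
\begin{equation}\label{eq:single}
\Rk_n^{\rm one}(F)\ge\frac1{10}\sqrt{\frac{b_zz}n}\qquad\text{whenever } z\ge2\text{ and } S(z)\ge\sqrt{z/n}.
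\end{equation}
We may assume that $b_z>0$. Put $\lambda=\sqrt{z/n}$, and use the family \eqref{eq:family} with $h=\lambda\,\I(|\theta|>z)/S(z)$. Then $h\le1$ and $\E h=\lambda$. This time $\theta$ is not revealed.

Suppose patients who prefer $d$ are offered $\varepsilon$. A patient prefers $d$, accepts and receives $1-d$ with probability $\varepsilon F_d(1/\varepsilon)$. Her outcome is then Bernoulli with mean $\frac12\pm sH_d/F_d(1/\varepsilon)$, where $H_d=\E[h;D=d,|\theta|\le1/\varepsilon]$. Nothing else in her data depends on $s$.

For $|s|\le1/3$, the information from this event is at most $7.2\,\varepsilon H_d^2/F_d(1/\varepsilon)$. It vanishes unless $H_d>0$, and in that case $\varepsilon<1/z$ and $F_d(1/\varepsilon)\ge b_z$. Also $H_0+H_1\le\lambda$. The total information is thus at most $7.2\,n\lambda^2/(zb_z)=7.2/b_z$. Now \eqref{eq:vt} gives \eqref{eq:single}.

Suppose that $S(z)>0$ for all $z$. Then \eqref{eq:single} gives $\liminf_n\sqrt n\,\Rk_n^{\rm one}\ge\sqrt{b_zz}/10$ for each $z\ge2$. This tends to infinity with $z$.

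Now suppose that $b_2\ge b$, and let $z^*=\inf\{z\ge2:S(z)\le\sqrt{z/n}\}$. By right continuity of $S$, we have $s_n\le2\sqrt{z^*/n}$. If $z^*>4$, then \eqref{eq:single} at $z=z^*/2$ gives $\Rk_n^{\rm one}\ge\sqrt b\,s_n/29$.

If $z^*\le4$, then $s_n\le4/\sqrt n$. The lower bound of Theorem~\ref{thm:main} used only \eqref{eq:budget} and the monotonicity of $q$ on each side of zero. Single offers satisfy both conditions. Hence $\Rk_n^{\rm one}\ge\sqrt{2/n}/13\ge s_n/40$.

\textbf{Part (b).} For $j\ge2$, \emph{form $j$} asks for the preferred treatment, and whether the patient accepts lottery $j$ and lottery $j-1$. A fair coin selects one of the two, and she enters it if she accepted it. Form 1 asks only about lottery 1, which is always selected. Truthful answers are optimal, and they reveal whether $J=j$.

For $n<6$, the estimator 0 suffices by \eqref{eq:floor}. Otherwise take $m$ and $\ell$ as in Section~\ref{sec:check}, and let $m'=\lfloor m/\ell\rfloor\ge1$. In the first stage, give each form $j\le\ell$ to $m'$ patients, and form 1 to any who are left over. Let $N_j$ count the patients at level $j$ among the $m'$ given form $j$, and put $\widehat p_j=(N_j+1)/m'$. Define $\widehat r$, $w_j$, $\mathcal A$ and $U$ as before. Since \eqref{eq:binom} holds with $m'$ in place of $m$,
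\[
\|U\|_2\le r_n,\qquad \|\widehat r\|_2\le r_n+3\ell/(2m')=r_n+O(\ell^2/n)=O(r_n).
\]

In the second stage, give each patient form $L$, where $P(L=j)=w_j$. Let $k_1=1$ and $k_j=2$ for $j\ge2$. If $J=L\in\mathcal A$ and lottery $L$ is selected, her score is $k_LZ/w_L$. Here $Z$ is the weighted score of Section~\ref{sec:check}, computed with the probabilities of lottery $L$. Otherwise her score is zero.

Given the first stage, the score has mean $\E[Y(1)-Y(0);J\in\mathcal A]$, which is within $U$ of $\Delta$. Its second moment is at most $\sum_{j\in\mathcal A}2^jp_j/w_j\le n\widehat rU$. The average of the second-stage scores therefore has mean squared error at most $\E U^2+2\E[\widehat rU]=O(r_n^2)$, with a universal constant. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:oracle}}

\textbf{Part (a).} Use the function $h$ from the proof of Theorem~\ref{thm:main}. It has $\E[h^2;J=j]=\min(p_j,2^j/n)$. An oracle design has $q\le2^{1-j}$ on level $j$, and $q=0$ on level $\infty$. So
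\[
\E[qh^2]\le\sum_{j\le\ell}\frac2n+\sum_{j>\ell}2^{1-j}p_j\le\frac{2\ell+1}n .
\]
The claim follows from \eqref{eq:lower1}.

\textbf{Part (b), lower bounds.} Fix $\epsilon>0$. Choose $u_0>0$ such that the two densities $f_d$ exist and satisfy $f_d\le c_d+\epsilon$ on $(0,u_0)$. Let
\[
h=\tau^{-1}\,\I\big(n^{-1/2}\log n\le\tau<u_0\big),\qquad a=\sqrt{\log n/n}.
\]
Then $\E h\sim(c/2)\log n$, $a\sup h\to0$ and $a^{-2}=o(n)$.

On the side $D=d$, the variable $|\theta|$ has density $f_d(1/z)/z^2$ at $z>1/u_0$, and $h^2\le z^2$ there. By \eqref{eq:budget}, every voluntary protocol has $\E[qh^2]\le c+2\epsilon$. So \eqref{eq:lower} gives
\[
\liminf_n\frac{n\Rk_n^2}{(\log n)^2}\ge\frac{c^2}{16(c+2\epsilon)},
\]
and we let $\epsilon\to0$. An oracle design has $qh\le1$, so $\E[qh^2]\le\E h$. Then \eqref{eq:lower} gives $(\Rk_n^{\rm or})^2\ge\{1-o(1)\}\,c\log n/(8n)$.

\textbf{Part (b), upper bounds.} In the stated checklist, $\varepsilon$ has density $1/(\varepsilon\Lambda)$ on $[n^{-1/2},\frac12]$, where $\Lambda=\log(\sqrt n/2)$. The patient enters the lottery if $\varepsilon$ is at most her stated tolerance. Truthful answers are optimal for each $\varepsilon$, and they give
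\[
q=\{\min(\tau,\tfrac12)-n^{-1/2}\}_+/\Lambda .
\]
Weight the patients with $\tau>u_n=\sqrt{\log n/n}$. For them $q\ge\{1-o(1)\}\min(\tau,\frac12)/\Lambda$, uniformly. Therefore
\[
\E[v_1]\le\{1+o(1)\}\,\frac\Lambda4\,c\log(1/u_n)+O(1)\sim\frac{c(\log n)^2}{16}.
\]
The squared bias term in \eqref{eq:basic} is $O(\log n/n)$, which is of smaller order.

For the oracle, take $q=\min(\tau,\frac12)$, and weight the patients with $\tau>n^{-1/2}$. Then $\E[v_1]\sim(c/8)\log n$, and the squared bias term is $O(1/n)$. \hfill$\square$

\end{document}
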